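# From Autocorrelations to Mixing Times in Non-Reversible Chains via a Quantitative Perron–Frobenius Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent PAC-Bayesian certificates for reinforcement learning (RL) contain the mixing time $\tau_{\min}$ of the chain induced by a policy, and the PB-SAC algorithm estimates it from autocorrelations. The classical link between these quantities relies on reversibility, which controlled systems rarely have. We ask what autocorrelation times determine without it. Separately, the exponential and the integrated autocorrelation time can each be bounded while correlations persist for arbitrarily long. We prove that their maximum equals, up to universal constants, the lag at which all correlations fall to $1/2$. This holds for every stationary Markov chain on any state space. The proof also shows that Paulin's pseudo-spectral gap is, up to universal constants, the smaller of the eigenvalue gap and Chatterjee's singular-value gap. Finally, we show that the exponential autocorrelation time and the span of the value functions determine $\tau_{\min}$ up to one logarithm, and that this logarithm is necessary in every regime.

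## 1 Introduction

A certificate for a treatment policy is useful only if its constants can be tied to observable behavior. In the PAC-Bayesian bound of [1], temporal dependence enters through Paulin's mixing time $\tau_{\min}$ [2]. The accompanying algorithm, PB-SAC, substitutes an estimate computed from trajectory autocorrelations. The same substitution appears in [3], which notes that an underestimate makes the certificate overconfident.

Suppose that estimation were perfect, and that we knew the worst autocorrelation time over all observables. *What would this tell us about how fast the chain forgets?*

There are two classical autocorrelation times [4]. The *exponential* time records the asymptotic decay rate of an autocorrelation curve, and the *integrated* time records the area under it. For reversible chains, the spectral theorem turns the first into a bound at every lag. Without reversibility, both can fail. The asymptotic rate may set in after a long transient, and oscillations may cancel in the area. Delayed treatment effects and dosing cycles are natural sources of these two phenomena.

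We show that the two failures cannot occur together. If both times are at most $\tau$, then every correlation is at most $1/2$ after $C\tau$ steps, where $C$ is universal. No factor involves the number of states or the smallest stationary probability. The corresponding statement for general Hilbert-space contractions is false, so the proof has to use the positivity of transition probabilities.

Section 2 fixes notation and reviews earlier work. Section 3 states the bounds and their consequence for certificates. Section 4 establishes sharpness, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Policy-Induced Chains & Related Works

A stationary policy induces a Markov chain $(S_t)$ with kernel $P$ on a measurable space $\mathcal S$. When rewards depend on the action, we include the action in the state. Write

$$\bar d(t)=\sup_{s,s'}\|P^t(s,\cdot)-P^t(s',\cdot)\|_{\rm TV},\qquad \tau(\varepsilon)=\min\{t:\bar d(t)\le\varepsilon\}.$$

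The mixing time used in [1, 2] is

$$\tau_{\min}=\inf_{0\le\varepsilon<1}\tau(\varepsilon)\Big(\frac{2-\varepsilon}{1-\varepsilon}\Big)^2 .$$

Let $\nu$ be an invariant probability measure. Let $L_0^2$ be the space of complex mean-zero functions in $L^2(\nu)$, assumed nonzero. The restriction $P_0$ of $P$ to $L_0^2$ is a contraction, and $\lambda_\star$ denotes its spectral radius. Unmarked norms are $L^2(\nu)$ norms or the associated operator norms. We assume throughout that $\lambda_\star<1$, which holds for every finite irreducible aperiodic chain. Otherwise $\|P_0^t\|=1$ at every lag.

**Spectral gaps without reversibility.** Three notions are in use:

$$\mathrm{gap}_\star=1-\lambda_\star,\qquad \mathrm{gap}_{\rm sv}=\frac1{\|(I-P_0)^{-1}\|},\qquad \mathrm{gap}_{\rm ps}=\sup_{k\ge1}\frac{1-\|P_0^k\|^2}{k}.$$

Paulin [2] introduced the pseudo-spectral gap $\mathrm{gap}_{\rm ps}$ and derived concentration and mixing bounds from it. Wolfer and Kontorovich [5] study its estimation. Chatterjee [6] showed that the singular-value gap $\mathrm{gap}_{\rm sv}$ governs the convergence of empirical averages. Hermon [7] related a time-averaged relaxation time to stationary hitting times of large sets. It is known that $\mathrm{gap}_{\rm ps}$ is at most a constant times each of the other two gaps. In the reverse direction, the comparisons in [6] give $\mathrm{gap}_{\rm ps}\gtrsim\mathrm{gap}_{\rm sv}^2$ for lazy chains.

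**Total-variation mixing.** Jerison [8] bounds the mixing time of a finite chain by its eigenvalue gap, with a factor that necessarily grows linearly in the number of states. The bound through $\mathrm{gap}_{\rm ps}$ in [2] pays $\log(1/\min_s\nu(s))$. Peres and Sousi [9] and Oliveira [10] characterize mixing by hitting times of large sets. For non-reversible chains, their results concern time-averaged mixing, which does not detect near-periodicity.

**What is added here.** To our knowledge, the upper bounds on the decorrelation and mixing times in terms of autocorrelation times, and the lower bound on $\mathrm{gap}_{\rm ps}$ in Theorem 3.2, are new. Their qualitative ancestors are the Perron–Frobenius description of eigenvalues on the unit circle and its extension to positive operators by Niiro and Sawashima [11]. Passing from an eigenfunction to its modulus is the classical device of that theory. We use it quantitatively, for approximate eigenfunctions.

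### 2.2 Autocorrelation Times

For real nonzero $f\in L_0^2$, the stationary autocorrelation is $\mathrm{corr}_f(t)=\langle f,P^tf\rangle/\|f\|^2$. Define

$$\tau_{\exp}=\frac1{1-\lambda_\star},\qquad \tau_{\rm int}=\sup_f\sum_{t\ge0}\mathrm{corr}_f(t).$$

Up to additive constants, these are Sokal's exponential and integrated autocorrelation times [4], taken for the worst observable. On a finite space, $\lambda_\star=\max_f\limsup_t|\mathrm{corr}_f(t)|^{1/t}$. The sum defining $\tau_{\rm int}$ has no absolute values: $2\tau_{\rm int}-1$ is the largest asymptotic variance of an observable of unit variance.

Both quantities are asymptotic. We compare them with the finite-time quantity

$$\tau_{\rm cor}=\min\{t:\|P_0^t\|\le1/2\},$$

which we call the *decorrelation time*. It is the first lag at which $|\mathrm{Corr}(f(S_0),g(S_t))|\le1/2$ for all $f$ and $g$. We also write $\tau_{\rm sv}=1/\mathrm{gap}_{\rm sv}$.

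## 3 Autocorrelation Bounds for Non-Reversible Chains

**A resolvent bound on the unit circle.** The resolvent of a non-normal operator can be very large far from its spectrum. For a Markov operator, the size of this effect anywhere on the unit circle is controlled by the resolvent at the single point $1$.

**Lemma 3.1 (Quantitative Perron–Frobenius).** *For every $z\in\mathbb C$ with $|z|=1$,*

$$\|(I-zP_0)^{-1}\|\le\max\Big\{360\,\tau_{\rm sv},\ \frac{10}{7\,\mathrm{dist}(\bar z,\mathrm{spec}\,P_0)}\Big\}.$$

The proof shows that approximate eigenfunctions have nearly constant modulus. A two-dimensional space cannot consist entirely of such functions. A large resolvent is therefore close to rank one, and this produces a true eigenvalue. The lemma leads to our main result.

**Theorem 3.2.** *Every Markov chain as in Section 2 satisfies*

$$\tfrac12\max\{\tau_{\exp},\tau_{\rm int}\}\ \le\ \tau_{\rm cor}\ \le\ \max\{11\,\tau_{\exp},\,10^6\,\tau_{\rm int}\} \tag{1}$$

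*and*

$$\min\Big\{\frac{\mathrm{gap}_\star}{14},\frac{\mathrm{gap}_{\rm sv}}{3500}\Big\}\ \le\ \mathrm{gap}_{\rm ps}\ \le\ 2\min\{\mathrm{gap}_\star,\mathrm{gap}_{\rm sv}\}. \tag{2}$$

**From correlations to total variation.** Stationary correlations alone cannot bound $\tau_{\min}$. The lazy walk on a bounded-degree expander with $N$ vertices has $\tau_{\rm cor}=O(1)$ and $\tau_{\min}\gtrsim\log N$. The missing information concerns the starting state, and value functions supply it. With $\mathrm{osc}\,V=\sup V-\inf V$, define the *value span*

$$\tau_{\rm val}=\sup_{H\ge1}\ \sup_{R:\mathcal S\to[0,1]}\mathrm{osc}\Big(\sum_{t<H}P^tR\Big)\ \ge1 .$$

This is the largest advantage that one starting state can have over another. It does not control mixing by itself, since it is finite on a deterministic cycle.

**Theorem 3.3.** *There is a universal constant $C$ such that*

$$\tau_{\rm val}+\tau_{\exp}\ \le\ \tau_{\min}\ \le\ 144\,\tau_{\rm val}+45\,\tau_{\rm cor}\log_2(2\tau_{\rm val})\ \le\ C(\tau_{\rm val}+\tau_{\exp})\log_2(2\tau_{\rm val}).$$

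### 3.1 A Consequence for Certificates

The mixing time enters the derivation in [1] through a moment generating function bound (Lemma B.1 there). For a stationary start, the two autocorrelation times can take its place, even when $\tau_{\min}=\infty$.

**Corollary 3.4.** *Let $R:\mathcal S\to[0,R_{\max}]$ and $\gamma\in(0,1)$. Let $-\hat{\mathcal L}$ be the average of $T$ independent returns $\sum_{t<H}\gamma^tR(S_t)$ with $S_0\sim\nu$, and let $\mathcal L=\mathbb E\hat{\mathcal L}$. For every real $\lambda$,*

$$\ln\mathbb E\,e^{\lambda(\hat{\mathcal L}-\mathcal L)}\le\frac{\lambda^2}{8}\cdot\frac{R_{\max}^2(1-\gamma^{2H})}{T(1-\gamma^2)}\cdot3\max\{11\tau_{\exp},10^6\tau_{\rm int}\}.$$

## 4 Examples and Sharpness

**The integrated time alone fails.** On $\mathbb Z_m$, stay put or advance by one, each with probability $1/2$. The kernel is normal, with eigenvalues $\lambda_j=(1+e^{2\pi ij/m})/2$, and $\mathrm{Re}\,(1-\lambda_j)^{-1}=1$ for $j\ne0$. Hence $\tau_{\rm int}=1$, while $\tau_{\rm cor}$ has order $m^2$.

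**The exponential time alone fails.** Let the state be the last $m$ terms of a sequence of independent fair signs. Then $P_0^m=0$, so $\tau_{\exp}=1$, while $\tau_{\rm cor}=m$.

**Positivity is needed.** By a theorem of Herrero [12], a normal operator on a separable infinite-dimensional Hilbert space is a norm limit of nilpotent operators if its spectrum is connected and contains $0$. Apply this to a self-adjoint operator with spectrum $[-1,0]$ and normalize. We obtain nilpotent contractions $A_k$ with $\|(I-A_k)^{-1}\|\to1$ and $\|A_k^t\|\to1$ for each fixed $t$. Thus (1) and (2) fail for general contractions, whatever the constants.

**The logarithm is needed in every regime.**

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for every integer $m\ge C$ and every real $r\ge1$, some finite irreducible aperiodic chain satisfies*

$$\tau_{\rm val}\le Cm,\qquad \tau_{\exp}\le Cr,\qquad \tau_{\min}\ge c\,(m+r)\ln m .$$

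The construction shows that the logarithm persists even when every nontrivial eigenvalue has modulus at most $1/2$.

## 5 Conclusion and Limitations

The two classical autocorrelation times jointly determine the decorrelation time of a Markov chain up to constants. Together with the value span, they determine $\tau_{\min}$ up to an unavoidable logarithm. A diagnostic based on these times should therefore report both of them.

**Limitations.** The constants are not optimized and are too large for numerical certificates. Both times are suprema over all observables, so the autocorrelation of the reward alone gives only lower bounds on them. We do not analyze estimation error, and our results do not validate the particular estimator used by PB-SAC. All chains here are time-homogeneous, and Corollary 3.4 concerns on-policy data with a stationary start.

## A Mathematical Tools

Throughout the appendices,

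$$Z_z=(I-zP_0)^{-1},\qquad Z=Z_1,\qquad M=\max_{|z|=1}\|Z_z\|.$$

Thus $\|Z\|=\tau_{\rm sv}$. If $|z|=1$ and $g=Z_zf$, then $f=g-zPg$, and expanding gives

$$2\,\mathrm{Re}\langle f,Z_zf\rangle-\|f\|^2=\|g\|^2-\|Pg\|^2\ge0 . \tag{3}$$

The first tool is a discrete form of the quantitative Gearhart–Prüss argument; see Wei [13].

**Lemma A.1 (From resolvents to powers).** *For $n\ge2$, $\|P_0^n\|\le\pi M/n$.*

*Proof.* Let $f\in L_0^2$ be a unit vector. Put $\phi_t=\sin(\pi t/n)$ and $x(z)=\sum_{t=0}^n\phi_tz^tP^tf$. Since $\phi_0=\phi_n=0$,

$$(I-zP_0)x(z)=\sum_{t=1}^n(\phi_t-\phi_{t-1})z^tP^tf .$$

Apply Parseval's identity on the unit circle, using $\|P^nf\|\le\|P^tf\|\le1$ for $t\le n$:

$$\|P^nf\|^2\sum_t\phi_t^2\le M^2\sum_t(\phi_t-\phi_{t-1})^2=4M^2\sin^2\!\Big(\frac\pi{2n}\Big)\sum_t\phi_t^2 .\qquad\square$$

**Lemma A.2 (One large singular value gives an eigenvalue).** *Let $A$ be a bounded operator on a complex Hilbert space with $\mathrm{Re}\langle f,Af\rangle\ge0$ for all $f$, and let $\sigma>0$. Suppose that every two-dimensional subspace contains some $f\ne0$ with $\|Af\|\le\sigma\|f\|$. If $\|A\|\ge10\sigma$, then $A$ has an eigenvalue of modulus at least $\|A\|-3\sigma$.*

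*Proof.* Every nonzero $f$ in the spectral subspace of $A^*A$ for $(\sigma^2,\infty)$ has $\|Af\|>\sigma\|f\|$. This subspace is nonzero, so by hypothesis it is spanned by one unit vector $v$. Then $\|Av\|=\|A\|$, and $A$ has norm at most $\sigma$ on $v^\perp$. In the decomposition $\mathbb Cv\oplus v^\perp$, write

$$A=\begin{pmatrix}a&b^*\\ c&D\end{pmatrix},\qquad F=\begin{pmatrix}a&0\\ c&0\end{pmatrix}.$$

Each of $\|b\|$, $\|D\|$ and $\|A-F\|$ is at most $\sigma$.

It follows that $\mathrm{Re}\langle f,Ff\rangle+\sigma\|f\|^2\ge0$ for all $f$. Taking $f=(1,-c/(2\sigma))$ gives $\|c\|^2\le4\sigma(|a|+\sigma)$. Hence

$$\|A\|^2=|a|^2+\|c\|^2\le(|a|+2\sigma)^2 .$$

In particular $|a|\ge8\sigma$, which implies $4\sigma(|a|+\sigma)\le(|a|-2\sigma)^2$ and so $\|c\|\le|a|-2\sigma$.

On the disc $|\zeta-a|\le\sigma$ we have $\|(\zeta-D)^{-1}\|\le1/(|a|-2\sigma)$. The continuous map $\zeta\mapsto a+b^*(\zeta-D)^{-1}c$ therefore sends the disc into itself. By Brouwer's theorem it has a fixed point $\zeta$. The vector $(1,(\zeta-D)^{-1}c)$ is an eigenvector of $A$ with eigenvalue $\zeta$, and $|\zeta|\ge|a|-\sigma\ge\|A\|-3\sigma$. $\square$

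**Lemma A.3 (Interpolation).** *If a Markov kernel $K$ preserves $\nu$ and $\sup_s\|K(s,\cdot)-\nu\|_{\rm TV}\le\delta$, then its norm on $L_0^2$ is at most $2\sqrt\delta$.*

*Proof.* The operator $f\mapsto Kf-\nu f$ has norm at most $2$ on $L^1(\nu)$ and at most $2\delta$ on $L^\infty(\nu)$. Apply the Riesz–Thorin theorem. $\square$

## B Derivation of the Autocorrelation Bounds

### B.1 Approximate eigenfunctions have nearly constant modulus

We claim that every unit vector $g\in L^2(\nu)$ and every $z$ with $|z|=1$ satisfy

$$1-(\nu|g|)^2\le4\tau_{\rm sv}\,\|g-zPg\| . \tag{4}$$

Put $w=|g|$ and $u=|g-zPg|$. Positivity of $P$ gives $w\le Pw+u$, and by iteration

$$w\le P^tw+\sum_{j<t}P^ju .$$

Let $w_0=w-\nu w$, so that $\|w_0\|^2=1-(\nu|g|)^2$. Take the inner product of the last display with $w\ge0$ and subtract $(\nu w)^2$:

$$\|w_0\|^2\le\langle w_0,P^tw_0\rangle+t\|u\| .$$

Now average over $0\le t<n$, where $n=\lceil4\tau_{\rm sv}\rceil$. The operator $\sum_{t<n}P_0^t=Z(I-P_0^n)$ has norm at most $2\tau_{\rm sv}\le n/2$. Hence

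$$\|w_0\|^2\le\tfrac12\|w_0\|^2+\tfrac{n-1}2\|u\|,$$

which proves (4).

### B.2 Proof of Lemma 3.1

Let $g_1,g_2\in L^2(\nu)$ be orthonormal, and let $(\alpha,\beta)$ be uniform on the unit sphere of $\mathbb C^2$. Then $|\alpha|^2$ is uniform on $[0,1]$, so $\mathbb E|\alpha|=2/3$. Unitary invariance and Jensen's inequality give

$$\mathbb E\,\nu|\alpha g_1+\beta g_2|=\tfrac23\,\nu\Big(\sqrt{|g_1|^2+|g_2|^2}\Big)\le\tfrac{2\sqrt2}3 .$$

Thus every two-dimensional subspace contains a unit vector $g$ with $(\nu|g|)^2\le8/9$. By (4), this vector satisfies $\|g-zPg\|\ge1/(36\tau_{\rm sv})$.

Given a two-dimensional subspace $E\subset L_0^2$, apply this to $Z_zE$. We obtain a nonzero $f\in E$ with $\|Z_zf\|\le36\tau_{\rm sv}\|f\|$. Together with (3), this shows that Lemma A.2 applies to $Z_z$ with $\sigma=36\tau_{\rm sv}$.

If $\|Z_z\|\ge360\tau_{\rm sv}$, then $Z_z$ has an eigenvalue of modulus at least $\frac7{10}\|Z_z\|$. This eigenvalue equals $1/(1-z\lambda)$ for some $\lambda\in\mathrm{spec}\,P_0$. Since $|1-z\lambda|=|\bar z-\lambda|$, the lemma follows. $\square$

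Maximizing over $z$ gives

$$M\le\max\{360\,\tau_{\rm sv},\ \tfrac{10}7\tau_{\exp}\}. \tag{5}$$

### B.3 From the singular-value gap to the integrated time

Write $Z=X+iY$ with $X$ and $Y$ self-adjoint. By (3), $X\ge\frac12I$. The operator $X$ preserves real functions, and $\langle f,Xf\rangle=\sum_{t\ge0}\mathrm{corr}_f(t)$ for real unit vectors $f$. Hence $\|X\|=\tau_{\rm int}$. We claim that

$$\tau_{\rm sv}\le\tau_{\rm int}+\sqrt{\tau_{\rm int}M}. \tag{6}$$

Choose $y\in\mathrm{spec}\,Y$ with $|y|=\|Y\|$, and unit vectors $f_n$ with $(Y-y)f_n\to0$. Put $\zeta=\frac12+iy$ and $\omega=1-1/\zeta$. Then $|\omega|=1$, and

$$(P_0-\omega)Z=\zeta^{-1}(Z-\zeta).$$

Since $\|(P_0-\omega)^{-1}\|\le M$,

$$|\zeta|\,\|Zf_n\|\le M\big\|(X-\tfrac12)f_n+i(Y-y)f_n\big\|\le M\tau_{\rm int}+o(1).$$

On the left, $|\zeta|\ge|y|$ and $\|Zf_n\|\ge|\langle f_n,Yf_n\rangle|\to|y|$. Therefore $\|Y\|^2\le M\tau_{\rm int}$, and (6) follows from $\|Z\|\le\|X\|+\|Y\|$.

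### B.4 Proof of Theorem 3.2

Choose $\lambda\in\mathrm{spec}\,P_0$ and $|z|=1$ with $z\lambda=\lambda_\star$. Then $\tau_{\exp}\in\mathrm{spec}\,Z_z$, so $M\ge\tau_{\exp}\ge1$. Also $M\ge\tau_{\rm sv}\ge\tau_{\rm int}$. For every $k$ with $\|P_0^k\|<1$,

$$M\le\sum_{t\ge0}\|P_0^t\|\le\frac k{1-\|P_0^k\|}\le\frac{2k}{1-\|P_0^k\|^2}.$$

Hence $M\le2\tau_{\rm cor}$ and $M\le2/\mathrm{gap}_{\rm ps}$. This proves the lower bound in (1) and the upper bound in (2).

In the other direction, Lemma A.1 and $M\ge1$ give

$$\tau_{\rm cor}\le\lceil2\pi M\rceil\le(2\pi+1)M. \tag{7}$$

Combining this with (5) yields

$$\tau_{\rm cor}\le\max\{2625\,\tau_{\rm sv},\ 10.5\,\tau_{\exp}\}. \tag{8}$$

Since $\mathrm{gap}_{\rm ps}\ge3/(4\tau_{\rm cor})$, this proves the lower bound in (2).

Finally, suppose that $M>\frac{10}7\tau_{\exp}$. By (5) and (6), the number $x=\sqrt{M/\tau_{\rm int}}$ satisfies $x^2\le360(1+x)$, so $x\le361$. In all cases, therefore,

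$$M\le\max\{\tfrac{10}7\tau_{\exp},\ 361^2\,\tau_{\rm int}\}.$$

The upper bound in (1) follows from (7), because $(2\pi+1)\,361^2<10^6$. $\square$

### B.5 Proof of Theorem 3.3

**First inequality.** Submultiplicativity of $\bar d$ gives $\sum_t\bar d(t)\le\tau(\varepsilon)/(1-\varepsilon)$. Since $(2-\varepsilon)^2\ge4(1-\varepsilon)$,

$$\sum_{t\ge0}\bar d(t)\le\tau_{\min}/4. \tag{9}$$

Thus $\tau_{\rm val}\le\tau_{\min}/4$. Lemma A.3 gives $\lambda_\star^{tk}\le2\bar d(t)^{k/2}$ for all $k$, so $\lambda_\star^{2t}\le\bar d(t)$. Summing over $t$ gives $\tau_{\exp}\le2/(1-\lambda_\star^2)\le\tau_{\min}/2$.

**Second inequality.** We may assume $\tau_{\rm val}<\infty$. Put $n=\lceil16\tau_{\rm val}\rceil$ and $K=\frac1n\sum_{t<n}P^t$. For every measurable set $A$, the function $K\mathbf 1_A$ has mean $\nu(A)$ and oscillation at most $1/16$. Hence

$$\sup_s\|K(s,\cdot)-\nu\|_{\rm TV}\le1/16. \tag{10}$$

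Fix $s$, and let $\varphi\in[0,1]$ be the density of $K(s,\cdot)\wedge\nu$ with respect to $K(s,\cdot)$. By (10), there is some $t<n$ for which the measure $\alpha=\varphi\,P^t(s,\cdot)$ has mass at least $15/16$. Also $\alpha\le n\nu$, so $\|d\alpha/d\nu\|\le\sqrt n$. For $u=j\tau_{\rm cor}$ and every set $A$,

$$|\alpha P^u(A)-\alpha(\mathcal S)\nu(A)|=\Big|\Big\langle\frac{d\alpha}{d\nu},P^u(\mathbf 1_A-\nu(A))\Big\rangle\Big|\le\tfrac12\sqrt n\,2^{-j}.$$

Take $j=\lceil\log_2(11\sqrt{\tau_{\rm val}})\rceil\le5\log_2(2\tau_{\rm val})$. Since $n\le17\tau_{\rm val}$, the right side is at most $3/16$. Adding the discarded mass gives $\|P^{t+u}(s,\cdot)-\nu\|_{\rm TV}\le1/4$.

Distance to $\nu$ is nonincreasing in time, and $t\le16\tau_{\rm val}$. Therefore

$$\tau(1/2)\le16\tau_{\rm val}+5\tau_{\rm cor}\log_2(2\tau_{\rm val}).$$

Now use $\tau_{\min}\le9\tau(1/2)$.

**Third inequality.** By (10) and Lemma A.3, $K$ has norm at most $1/2$ on $L_0^2$. For $f\in L_0^2$,

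$$\|f\|\le2\|f-Kf\|\le(n-1)\|f-Pf\| .$$

Thus $\tau_{\rm sv}\le16\tau_{\rm val}$, and (8) completes the proof. $\square$

### B.6 Proof of Corollary 3.4

We use the inequality of Fan, Jiang and Sun [14]. If a stationary chain $(X_i)$ has norm $\kappa<1$ on $L_0^2$, and each $f_i$ takes values in an interval of length $\ell_i$, then

$$\ln\mathbb E\exp\Big(\lambda\sum_i(f_i(X_i)-\nu f_i)\Big)\le\frac{1+\kappa}{1-\kappa}\cdot\frac{\lambda^2}8\sum_i\ell_i^2 .$$

As in [2], split the time indices into residue classes modulo $k=\tau_{\rm cor}$. Each class is a stationary chain with $\kappa\le1/2$. Apply the inequality to each class with parameter $k\lambda$, and combine the classes by Hölder's inequality. For one return $G$, this gives

$$\ln\mathbb E\,e^{\lambda(G-\mathbb EG)}\le\frac{3k\lambda^2}8R_{\max}^2\sum_{t<H}\gamma^{2t}.$$

Replace $\lambda$ by $-\lambda/T$, sum over the $T$ independent returns, and apply (1). $\square$

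## C Derivation of the Lower Bound

We prove Theorem 4.1. Throughout, $m$ exceeds a sufficiently large universal constant.

### C.1 A criterion for a small value span

Suppose that every row of $K=\frac1n\sum_{t<n}P^t$ dominates $\delta$ times one fixed probability measure. Then

$$\tau_{\rm val}\le n/\delta. \tag{11}$$

Indeed, let $V=\sum_{t<H}P^tR$ with $0\le R\le1$. The function $V-P^jV=\sum_{t<j}(P^tR-P^{H+t}R)$ has oscillation at most $2j$. Hence

$$\mathrm{osc}\,V\le\mathrm{osc}(V-KV)+\mathrm{osc}(KV)\le n+(1-\delta)\,\mathrm{osc}\,V .$$

### C.2 A cycle with rare jumps

Let $k=\lceil8\ln m\rceil$. There are $a_1,\dots,a_k\in\mathbb Z_m$ such that

$$\frac1k\sum_i\cos(2\pi\ell a_i/m)\le\frac12\qquad\text{for all }\ell\ne0\text{ in }\mathbb Z_m.$$

This is the random choice of Alon and Roichman [15]. For independent uniform $a_i$, Hoeffding's inequality bounds the probability of failure by $(m-1)e^{-k/8}<1$.

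For $0<p\le1/2$, let $W$ be the walk on $\mathbb Z_m$ that adds $1$ with probability $1-p$. Otherwise it *jumps*, adding $1+a_i$ for a uniform index $i$. The matrix $W$ is circulant, and its nontrivial eigenvalues satisfy

$$|\lambda|^2\le(1-p)^2+p(1-p)+p^2\le1-p/2 .$$

Hence $|\lambda|\le1-p/4$. In particular, $W$ is irreducible and aperiodic.

Let $J=\lfloor(\ln m)/20\rfloor$, and let $\Sigma$ be the set of sums of at most $J$ of the $a_i$, with repetition allowed. By the binomial theorem,

$$|\Sigma|\le\binom{k+J}J\le40^J(1+\tfrac1{40})^{k+J}\le41^Je^{k/40}<\sqrt m .$$

So there is some $x_*\notin\Sigma-\Sigma$. Put $t_*=\lfloor J/(10p)\rfloor$. By Markov's inequality, the walk makes at most $J$ jumps in $t_*$ steps with probability at least $0.9$. The sets $t_*+\Sigma$ and $x_*+t_*+\Sigma$ are disjoint, so

$$\|W^{t_*}(0,\cdot)-W^{t_*}(x_*,\cdot)\|_{\rm TV}\ge0.8 . \tag{12}$$

**The case $r\ge m$.** Take $P=W$ with $p=1/(2r)$. Then $\tau_{\exp}\le8r$. With probability at least $1/2$ there is no jump in the first $m$ steps, in which case the walk visits every state. Thus (11) gives $\tau_{\rm val}\le2m$. By (9), (12) and the monotonicity of $\bar d$, we have $\tau_{\min}\ge t_*\ge c(m+r)\ln m$.

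### C.3 Removing the slow eigenvalues

**The case $r<m$.** It suffices to construct a chain with $\tau_{\exp}\le2$, $\tau_{\rm val}\le Cm$ and $\tau_{\min}\ge cm\ln m$. We add rare delays to $W$, chosen to cancel its slow eigenvalues.

Take $p=1/(2m)$, $\eta=m^{-2}$ and $\theta=\sqrt{1-1/(8m)}$. Let $\Pi$ be the matrix with all entries $1/m$, and put $U=(1-\eta)(W-\Pi)$. Then $U\Pi=\Pi U=0$ and $\|U\|\le\theta^2$. Choose $n\ge1$ such that

$$j\theta^j\le(1-\theta)\eta/m\qquad\text{for all }j>n. \tag{13}$$

**Two zero-free polynomials.** As formal power series,

$$\exp\Big(-\sum_{t=1}^nw^t/t\Big)=(1-w)\exp\Big(\sum_{t>n}w^t/t\Big).$$

The last factor is $1+O(w^{n+1})$. Its coefficients lie in $[0,1]$, because they are nonnegative and dominated by those of $1/(1-w)$. The left side is entire and has no zeros. Hence its Taylor polynomial

$$F(w)=1+\sum_{j=1}^Db_jw^j$$

has no zeros in $|w|\le2$ for some $D>n$. Here $b_1=-1$, $b_j=0$ for $2\le j\le n$, and $|b_j|\le1$. Set $b_j=0$ for $j>D$.

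Next, write $\exp(\eta\sum_{t=1}^Dw^t/t)=\sum_jg_jw^j$. Differentiation gives

$$jg_j=\eta\sum_{t=1}^Dg_{j-t},$$

where $g_0=1$ and $g_j=0$ for $j<0$. Thus $g_j>0$ for all $j\ge0$, $g_1=\eta$, and $g_j\ge\eta/j$ for $1\le j\le D$. Subtracting consecutive recurrences gives $jg_j-(j-1)g_{j-1}\le\eta g_{j-1}$, so $g_j\le g_{j-1}$ for $j\ge1$.

This function is also entire and has no zeros. We may therefore choose $D'\ge D$ such that

$$q(z)=\sum_{j=0}^{D'}q_jz^j,\qquad q_j=\theta^jg_j,$$

has no zeros in $|z|\le2$. Set $q_j=0$ for $j>D'$. Then $q_j\le\theta q_{j-1}$ for all $j\ge1$.

**The chain.** For $1\le j\le D'+1$, define

$$A_j=(q_{j-1}-q_j)\Pi-b_jU^j .$$

The rows of $A_j$ sum to $q_{j-1}-q_j$. Its entries are nonnegative:

- For $j=1$, we have $A_1=(1-\eta)W+\eta(1-\theta)\Pi$.
- For $n<j\le D$, every entry is at least $(1-\theta)\theta^j\eta/(jm)-\theta^{2j}$, which is nonnegative by (13).
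- For all other $j$, we have $b_j=0$.

On $\mathbb Z_m\times\{0,\dots,D'\}$, define

$$P\big((x,i),(x,i+1)\big)=\frac{q_{i+1}}{q_i},\qquad P\big((x,i),(y,0)\big)=\frac{A_{i+1}(x,y)}{q_i}.$$

This is a stochastic matrix. It is irreducible and aperiodic because $A_1$ has positive entries and $q_i>0$ for $i\le D'$. We call $i$ the *level*.

**Its eigenvalues.** Suppose that $Pf=\lambda f$ with $f\ne0$ and $|\lambda|\ge1/2$. Put $z=1/\lambda$ and $f_i=f(\cdot,i)$. Backward induction on $i$ gives

$$q_if_i=\sum_{j>i}z^{j-i}A_jf_0 .$$

Hence $f_0\ne0$, and $I-\sum_jz^jA_j$ is singular. On vectors with zero sum, this matrix acts as $F(zU)$, which is invertible because $\|zU\|\le2$. On constant vectors, it acts as the scalar $(1-z)q(z)$. Therefore $z=1$. All nontrivial eigenvalues thus have modulus below $1/2$, and $\tau_{\exp}\le2$.

**Its value span.** Every step lands on level $0$ with probability at least $1-\theta\ge1/(16m)$. So level $0$ is reached by time $m$ with probability at least $1-e^{-1/16}$. From there, the next $m-1$ steps all have the form $(x,0)\to(x+1,0)$ with probability at least $(1-1/m)^{m-1}\ge1/e$. On these events, the chain visits all of level $0$ before time $2m$. Apply (11) with averaging length $2m$, the uniform measure on level $0$, and $\delta=(1-e^{-1/16})/(2e)$. This gives $\tau_{\rm val}\le Cm$.

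**Its mixing time.** Since $A_1\ge(1-\eta)W$, a chain started on level $0$ can be coupled to follow $W$ for $t_*$ steps, except with probability $t_*\eta\le0.01$. By (12), $\bar d(t_*)\ge0.78$. Then (9) gives $\tau_{\min}\ge t_*\ge cm\ln m$, which completes the proof of Theorem 4.1. $\square$
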